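# Logarithmic regret for federated client selection under binding random energy budgets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Client selection; Combinatorial multi-armed bandit; Energy budget; Bandits with knapsacks

## Abstract

A federated learning server must choose fast groups of clients within their energy budgets while it is still learning their delays and energy costs. With several budgets, known logarithmic regret bounds require slack budgets, deterministic costs, or a non-degenerate linear relaxation. We remove these requirements. Assume that rounds are i.i.d., delays are bounded, energy costs are independent across clients and bounded away from zero, and a skipped model is charged the timeout. We give an algorithm that never exceeds a budget and has regret $O(\ln T)$ on every such instance, against the best adaptive policy that knows all distributions. The constant is independent of the budgets, and depends on the energy distributions only through the lower bound on costs. With independent delays and budgets proportional to $T$, the regret is bounded if every optimal fluid plan uses every client. The same rule gives $O(\ln T)$ regret for general stochastic bandits with knapsacks, for almost every mean reward vector and all budgets above an instance-dependent multiple of $\ln T$. We also show that bounded energy deficit queues can force linear regret, and that the constant must be exponential in the number of clients on some instances.

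## 1. Introduction

In synchronous federated learning (FL), a server sends each global model to a group of clients and waits for the slowest member. The clients run on batteries, so the fastest group cannot be used indefinitely. Zhu et al. [1] formulated the resulting problem: in each of $T$ rounds, assign $k$ clients to each of $J$ models, and minimize the total straggler delay subject to one energy budget per client. They combined a combinatorial multi-armed bandit (CMAB) with virtual energy queues, aiming at logarithmic regret.

Their analysis assumes that every client can afford to train in every round, so no budget binds. Their bound also concerns a surrogate objective, and its time average contains terms that do not vanish with $T$. Is logarithmic regret possible for the original objective when budgets bind? There are three obstacles.

First, the usual benchmark is too optimistic. Regret analyses compare with a *fluid* linear program (LP), in which random costs are replaced by their means. When this LP is degenerate, even a policy that knows all distributions can fall $\Theta(\sqrt T)$ short of it.

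Second, the mean costs can be learned only to accuracy about $T^{-1/2}$. Near a degenerate budget, this does not reveal which batteries will run out. The server therefore cannot first identify the optimal basis of the LP and then follow it.

Third, pacing is expensive. A small deficit queue requires corrections for random fluctuations that would later have cancelled.

In this paper we propose *Width-Weighted Re-solving* (WWR). In every round it solves an optimistic LP for the remaining horizon. It then plays the action that maximizes planned usage times confidence width. This choice bounds the error of the whole plan by a multiple of the chosen action's own usage. Once that action's width is below a constant, a planner who knew all future energy costs would also use it, and playing it loses nothing.

The contributions are as follows. Except for Theorem 4, they concern the model of Section 3.2.

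- WWR has regret $O(\ln T)$ on every instance, uniformly over the budgets and over energy distributions on a fixed interval $[c_0,1]$ (Theorem 2). No uniqueness or non-degeneracy condition is needed.
- For independent delays and budgets proportional to $T$, its regret is bounded when every optimal fluid plan uses every client. We also give conditions under which an unused client forces logarithmic regret (Theorem 3).
- For general stochastic bandits with knapsacks, WWR has regret $O(\ln T)$ against the optimal policy for almost every mean reward vector. This holds simultaneously for all budgets above an instance-dependent multiple of $\ln T$, including degenerate ones (Theorem 4).
- On a two-client instance, average queue length $Q$ costs regret $\Omega(T/Q)$ for $Q$ up to a constant times $\sqrt T$ (Theorem 5). With correlated delays and groups of three, no regret bound polynomial in $\ln T$ and the number of clients is possible, even if the delay distribution is known (Theorem 6).

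## 2. Related works

Xia et al. [2] and Huang et al. [3] combine bandit learning with fairness queues for client selection. Xu and Wang [4] use queues to manage client energy. These works and [1] build on Lyapunov optimization [5]. Chen et al. [6] learn nonlinear objectives such as a maximum by estimating whole distributions, and we follow them for independent delays. For dependent arms and a maximization objective, Simchowitz et al. [7] show that essentially all groups may have to be examined.

Badanidiyuru et al. [8] introduced bandits with knapsacks (BwK) and determined the worst-case square-root regret. Optimistic LPs of the kind used here appear in [9] and, with semi-bandit feedback, in [10]. Flajolet and Jaillet [11] obtain logarithmic regret for a single resource, for deterministic consumption, and for random consumption under non-degeneracy assumptions. Sankararaman and Slivkins [12] obtain it for one resource besides time when a single arm is optimal. They also give $\Omega(\sqrt T)$ examples, whose outcome distributions vary with $T$. Li et al. [13] prove logarithmic regret for many resources when the fluid optimum is unique and non-degenerate.

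In online allocation with observed requests, constant regret without non-degeneracy is known [14–16]. Vera et al. [17] extend this approach to pricing and to a knapsack problem with learning. We borrow two ideas from Vera and Banerjee [16]: charge each action its loss to a planner with hindsight, and prefer actions that carry much mass in a re-solved LP.

Our setting differs in that an action's consumption of several resources is random, has an unknown distribution, and is seen only after the action is taken. To our knowledge, logarithmic regret at degenerate budgets was not known in this setting. The bound of [13] is against the stronger fluid benchmark, but its constants diverge as the budgets approach degeneracy. Ours are against the optimal policy and do not depend on the budgets.

## 3. System model and problem formulation

This section describes the system and reduces regret to a sum of one-round losses.

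### 3.1. System overview

A server trains $J$ models with $N$ clients. In each round it selects disjoint groups of $k$ clients, at most one per model, and observes the delays and energy costs of the selected clients. We put $K=kJ\le N$.

We make one change to the formulation of [1]. Since batteries can now run out, a model may be skipped in a round. A skipped model is charged the timeout $D_{\max}$, which we normalize to 1. The benchmark has the same option.

### 3.2. System modeling

**Actions.** An action $a\in\mathcal A$ is a collection of at most $J$ disjoint groups of size $k$. The empty action is allowed. We write $i\in a$ if client $i$ belongs to a group of $a$.

**Delays and energy.** If selected in round $t$, client $i$ has delay $D_i(t)\in[0,1]$ and spends energy $c_i(t)\in[c_0,1]$, where $c_0>0$. The vectors $(D_i(t),c_i(t))_{i\le N}$ are i.i.d. over rounds, with an unknown law. Within a round, the energy costs of different clients are independent. Delays may depend arbitrarily on each other and on the energy costs. We write $\bar c_i=\mathbb E\,c_i(t)$.

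**Rewards.** We measure the time saved relative to the timeout:
$$r(S)=1-\mathbb E\max_{i\in S}D_i(t),\qquad r_a=\sum_{S\in a}r(S).$$
The expected delay of action $a$, including skipped models, is $J-r_a$.

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $B_i$, $B_i(t)$ | budget of client $i$, and what remains before round $t$ |
| $n_i(t)$ | participations of client $i$ before round $t$ |
| $\tau=T-t+1$ | number of rounds remaining |
| $\ell_i$, $\ell_i(t)$ | total and remaining lifetime of client $i$ |
| $U_i(x)=\sum_{a\ni i}x_a$ | usage of client $i$ by $x\in\mathbb R^{\mathcal A}$ |
| $w_a$ | confidence width of action $a$ |
| $\Delta$ | exchange gap (Definition 1) |

### 3.3. Problem formulation

A policy chooses $a_t$ from past observations. The problem is
$$\textbf{(P1)}\qquad \min\ \mathbb E\sum_{t=1}^T\Big(J-|a_t|+\sum_{S\in a_t}\max_{i\in S}D_i(t)\Big),$$
$$\text{s.t.}\quad \sum_{t=1}^T\mathbb I\{i\in a_t\}\,c_i(t)\le B_i\quad\text{almost surely, for all } i. \tag{1}$$
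Let OPT be the optimal value over policies that know the law of the delays and costs. The regret $R(T)$ of a policy is its expected total delay minus OPT.

### 3.4. Problem transformation

Draw in advance, independently for each client, an i.i.d. sequence $e_{i,1},e_{i,2},\dots$ with the law of $c_i(t)$. A selected client spends its next unused entry. The delays are then drawn from their conditional law given the entries spent in that round. This generates the same process as Section 3.2, and given the past, the unused entries are still i.i.d.

Define the *lifetime* of client $i$ by
$$\ell_i=\max\{m\ge 0:e_{i,1}+\dots+e_{i,m}\le B_i\},\qquad \ell_i(t)=\ell_i-n_i(t).$$
The lifetimes are hidden from the server, but they do not depend on its policy. For $n\in\mathbb R_+^N$, let
$$\textbf{(P2)}\qquad W(n,\tau)=\max\Big\{r\cdot x:\ x\ge0,\ \sum_a x_a=\tau,\ U_i(x)\le n_i\ \ \forall i\Big\}.$$
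We call its feasible points *plans*. The loss in round $t$ is
$$L_t=W(\ell(t),\tau)-r_{a_t}-W(\ell(t+1),\tau-1).$$

**Theorem 1.** *We have $\mathrm{OPT}\ge JT-\mathbb E\,W(\ell,T)$. A policy that selects only clients with $B_i(t)\ge1$ satisfies (1) and has $R(T)\le\mathbb E\sum_tL_t$.*

**Proof.** Let $X_a$ count the plays of $a$ by a policy satisfying (1). Then $U_i(X)\le\ell_i$, so $r\cdot X\le W(\ell,T)$. Since $a_t$ is chosen before round $t$ is observed, the expected total delay is $JT-\mathbb E[r\cdot X]$. This proves the first claim. The second follows because costs are at most 1 and the losses telescope to $W(\ell,T)-r\cdot X$. □

## 4. Width-weighted client selection algorithm

This section presents the algorithm and its guarantees.

### 4.1. Basic solution

The loss $L_t$ is zero whenever some optimal plan for $(\ell(t),\tau)$ gives $a_t$ mass at least 1. The server thus needs only one action that such a plan uses.

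Suppose it computes an optimistic plan $\hat x$ with at most $N+1$ positive entries. The error of this plan is of order $\sum_a\hat x_a(w_a+\sigma)$, where $\sigma$ accounts for future energy fluctuations. If $a_t$ gives the largest term, the error is at most $(N+1)(w_{a_t}+\sigma)\hat x_{a_t}$. When $w_{a_t}+\sigma$ is small, correcting the error cannot remove all the mass on $a_t$. When $w_{a_t}$ is large, the play improves a poor estimate, which can happen only $O(\ln T)$ times.

### 4.2. Detailed algorithm

The server maintains $H$ empirical estimates, including the mean energy cost of each client. An estimate based on $m$ samples has radius
$$\beta_t(m)=\min\{1,\sqrt{\Lambda_t/m}\},\qquad \Lambda_t=2\ln(2Ht).$$
An estimate with no samples is 0 and has radius 1. Let $\hat c_i$ be the positive part of the empirical mean cost minus its radius. Delays are estimated in one of two ways.

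- **Arbitrary delays.** Let $\hat r(S)$ be the empirical mean of $1-\max_{i\in S}D_i$ over the plays of $S$, plus its radius. Here $H=N+\binom Nk$, and we set $\lambda=1$.
- **Delays known to be independent across clients.** Let $\hat F_i$ be the empirical distribution function of $D_i$, and put
$$\hat r(S)=\int_0^1\prod_{i\in S}\hat F_i(z)\,dz+\sum_{i\in S}\beta_t(n_i(t)).$$
Here $H=2N$, and we set $\lambda=k$.

Let $\hat r_a=\sum_{S\in a}\hat r(S)$. The width $w_a$ is $2\lambda$ times the largest radius among the estimates that playing $a$ would update. The empty action has width 0. Using only actions whose clients all have $B_i(t)\ge1$, the server solves
$$\textbf{(P3)}\qquad\max\Big\{\hat r\cdot x:\ x\ge0,\ \sum_ax_a=\tau,\ \hat c_i\,U_i(x)\le B_i(t)\ \ \forall i\Big\}.$$

**Algorithm 1** (WWR). For $t=1,\dots,T$:

1. Set $\tau=T-t+1$ and $\sigma_\tau=\sqrt{\ln(e\tau)/\tau}$.
2. Compute a basic optimal solution $\hat x$ of (P3).
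3. Play $a_t\in\arg\max_a\hat x_a(w_a+\sigma_\tau)$.
4. Observe the selected clients, and update the estimates and budgets.

The algorithm needs neither $c_0$ nor the gap defined below. Problem (P3) has $N+1$ constraints and one variable per action. Its size is polynomial for fixed $K$, and we do not claim polynomial running time in general.

### 4.3. Theoretical analysis

An *exchange* is a nonzero $g\in\mathbb R^{\mathcal A}$ with $\sum_ag_a=0$. It is *elementary* if the support of $(g,U(g))$ is inclusion-minimal among exchanges. Up to scaling, there are finitely many elementary exchanges.

**Definition 1.** The *exchange gap* $\Delta$ is the minimum of 1 and all the numbers $|r\cdot g|/\|g\|_\infty$ with $g$ elementary and $r\cdot g\ne0$.

The gap is positive on every instance, and exact ties are allowed. It depends on neither the budgets nor the energy distributions. For $k=J=1$, it is the smallest nonzero difference among the mean delays and the timeout.

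**Theorem 2.** *For every instance of Section 3.2, all budgets and every $T$, WWR satisfies (1) and*
$$R(T)=O\left(\frac{K\lambda HN^2}{c_0}\,\min\left\{\frac{\lambda N^2\ln(HT)}{c_0\Delta},\ \sqrt{T\ln(HT)}\right\}\right),$$
*with an absolute implied constant. In particular, for independent delays, $R(T)=O\big(k^2KN^5\ln(NT)/(c_0^2\Delta)\big)$.*

**Proof.** See Appendix. □

The dependence $\ln T/\Delta$ is unavoidable in general, since $k=J=1$ with slack budgets is the classical bandit problem [18]. Binding budgets can, however, pay for all the exploration. For $B_i=b_iT$, write $b/\bar c=(b_i/\bar c_i)_i$ and call $W(b/\bar c,1)$ the *fluid problem*.

**Theorem 3.** *Fix an instance with independent delays and budgets $B_i=b_iT$.*

*(i) If every optimal fluid plan has $U_i(x)>0$ for every client, then WWR, using the estimates for independent delays, has $\sup_TR(T)<\infty$.*

*(ii) Suppose that energy costs are independent of delays, and that some client $i$ is unused by all optimal plans of $W(n,1)$ for all $n$ near $b/\bar c$. Suppose also that replacing its delay law $\mu_i$ by some $\mu_i'$ with $\mathrm{KL}(\mu_i\|\mu_i')<\infty$ raises the fluid optimum. Then every policy with regret $T^{o(1)}$ on both instances has $R(T)=\Omega(\ln T)$ on the first.*

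**Proof.** See Appendix. □

### 4.4. Extension to general resource consumption

If a client's cost depends on the action in which it takes part, its lifetime depends on the policy. The selection rule still works, provided that the mean rewards have no ties. We state this in the standard BwK model [8].

There are $d$ resources with budgets $B_i$, arms $1,\dots,M$, and a null arm 0 that earns and consumes nothing. Each pull of arm $a$ returns an independent sample from an unknown law on $[0,1]^{1+d}$, consisting of a reward and a consumption vector. Their means are $r_a$ and the column $C_a$ of a matrix $C$. Play ends after $T$ pulls, or at the first pull that exceeds a budget, and that pull earns nothing. Regret is measured against the best policy that knows the laws.

Put $\Lambda=2\ln(2M(d+1)T)$. An arm pulled $m$ times has radius $\beta=\min\{1,\sqrt{\Lambda/m}\}$ and width $w_a=2\beta$, with the earlier convention for $m=0$. Add $\beta$ to its empirical reward to get $\hat r_a$. Subtract $\beta$ from its empirical consumption and take positive parts to get $\hat C_a$. For the null arm, all these quantities are 0. Run Algorithm 1 with the constraints $\hat Cx\le B(t)$ and with $\sigma_\tau=\sqrt{\Lambda/\tau}$.

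**Assumption 1.** For every $b\ge0$, the LP $\max\{r\cdot x:Cx\le b,\ \sum_{a=0}^Mx_a=1,\ x\ge0\}$ has a unique optimal solution.

The solution may be degenerate. For each fixed $C$, the assumption holds for Lebesgue-almost every $(r_1,\dots,r_M)$. Indeed, non-uniqueness yields an optimal edge. Edge directions come from a finite set that does not depend on $b$, so $r$ must lie in a finite union of hyperplanes.

**Theorem 4.** *Under Assumption 1 there is a constant $A$, depending only on $(r,C)$, such that WWR has regret at most $A\ln T$ for every $T\ge2$ and all budgets with $\min_iB_i\ge A\ln T$.*

**Proof.** See Appendix. □

## 5. Hard instances

This section gives two limits that apply to every policy satisfying (1).

### 5.1. Bounded queues

Let $k=J=1$. Client 1 has delay 0, energy cost uniform on $\{1/2,1\}$, and budget $3T/4$. Client 2 has delay $1/2$, unit cost, and budget $T$. As in [1], the deficit queue of client 1 is
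$$\Theta(1)=0,\qquad\Theta(t+1)=\big[\Theta(t)+\mathbb I\{1\in a_t\}c_1(t)-3/4\big]^+.$$

**Theorem 5.** *There is an absolute constant $c>0$ such that, on this instance, every policy with $\frac1T\sum_{t=1}^T\mathbb E\,\Theta(t+1)\le Q$, where $1\le Q\le c\sqrt T$, has $R(T)\ge cT/Q$. Moreover $\mathrm{OPT}=\Theta(\sqrt T)$, although the optimal fluid delay is zero.*

**Proof.** See Appendix. □

Here $\Delta=1/2$, so WWR has regret $O(\ln T)$. Thus logarithmic regret is attainable on this instance, but neither with bounded queues nor against the fluid benchmark.

### 5.2. The size of the constant

The gap $\Delta$ can be very small. The next theorem shows that a large constant is unavoidable, even when only one client's energy distribution has to be learned.

**Theorem 6.** *Let $k=3$, $J=1$ and $c_0=1/2$. For all sufficiently large $N$ and $T$, there are two instances with the same budgets and the same correlated delay law, differing only in one client's energy distribution, such that every policy has, on one of them,*
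$$R(T)=\Omega\left(\min\left\{\frac{2^{N/3}}{N},\ \frac{\sqrt T}{\ln^{3/2}T}\right\}\right).$$

**Proof.** See Appendix. □

## 6. Conclusion

With i.i.d. rounds and per-client energy costs that are independent and bounded away from zero, straggler-aware client selection has logarithmic regret at every budget. The same rule removes the non-degeneracy requirement from general BwK for almost every mean reward vector, once the budgets exceed a multiple of $\ln T$. Our results concern delay and energy, and say nothing about the accuracy of the trained models. We have not optimized the powers of $N$ in Theorem 2, and the exact leading constant at degenerate budgets remains open.

## Appendix

We use the following standard facts.

- For a mean of $m$ i.i.d. variables in $[0,1]$, a deviation above $\epsilon$ has probability at most $2e^{-2m\epsilon^2}$ [19]. The same bound holds for the uniform deviation of an empirical distribution function [20].
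- The probability that any of the first $\tau$ centered partial sums of such variables exceeds $\xi$ in absolute value is at most $2e^{-2\xi^2/\tau}$ [19].
- Every vector in a subspace of $\mathbb R^n$ is a sum of support-minimal vectors of that subspace, each of whose nonzero coordinates has the same sign as in the original vector [21].
- For each matrix $G$ there is a constant $h$ such that, whenever $P=\{x:Gx\le g\}$ is nonempty, every $x$ satisfies $\operatorname{dist}_\infty(x,P)\le h\|(Gx-g)^+\|_\infty$ [22].

Part (d) of the next lemma is the usual proximity argument for LPs; compare [23].

**Lemma 1.** *Fix $n\ge0$ and $\tau\ge1$. For an action $a$ whose incidence vector satisfies $\mathbf 1_a\le n$, let $L(a)=W(n,\tau)-r_a-W(n-\mathbf 1_a,\tau-1)$.*

*(a) Let $x\ge0$ have total mass $\tau$, and let $E=\sum_i(U_i(x)-n_i)^+$. There is a plan $x'$ for $(n,\tau)$ with $r\cdot x'\ge r\cdot x-E$ and $x'_{a'}\ge x_{a'}-E$ for all $a'$.*

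*(b) $0\le L(a)\le2K$.*

*(c) If a plan $x$ has value $W(n,\tau)-\delta$ and $x_a\ge1$, then $L(a)\le\delta/x_a$.*

*(d) A plan $x$ of value $W(n,\tau)-\delta$ is within $\delta/\Delta$ of an optimal plan in the maximum norm. Hence $L(a)=0$ if $x_a\ge1+\delta/\Delta$.*

**Proof.** (a) For each overused client in turn, move the excess mass from actions containing it to the same actions with its group deleted. No usage increases. At most $E$ mass is moved, and each unit loses at most 1 in reward.

(b) Adding one unit of $a$ to a plan for $(n-\mathbf 1_a,\tau-1)$ shows that $L(a)\ge0$. Scaling an optimal plan gives $W(n,\tau-1)\ge W(n,\tau)-J$. Reducing the capacities by $\mathbf 1_a$ costs at most $K$ more, by (a).

(c) Mix $x$ with an optimal plan, giving $x$ weight $1/x_a$. The mixture has value $W(n,\tau)-\delta/x_a$ and mass at least 1 on $a$. Remove one unit of $a$.

(d) Let $x^*$ be an optimal plan closest to $x$ in the $\ell_1$ norm. Decompose $(x^*-x,U(x^*-x))$ into sign-consistent vectors $(g^j,U(g^j))$, with each $g^j$ an elementary exchange. Each $x^*-g^j$ is a plan, because its coordinates and usages lie between those of $x$ and $x^*$. Optimality gives $r\cdot g^j\ge0$. Equality would give a closer optimal plan, so $r\cdot g^j\ge\Delta\|g^j\|_\infty$. Summing yields $\delta\ge\Delta\|x^*-x\|_\infty$. The last assertion follows by applying (c) to $x^*$. □

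Fix a round $t$, and put
$$\xi=\tau\sigma_\tau\ge1,\qquad \omega_t=w_{a_t}+\sigma_\tau,\qquad\Gamma=4N(N+1)/c_0.$$
Let $\mathcal C_t$ be the event that every estimate is within its radius of the truth. A union bound over estimates and sample sizes gives $\Pr(\mathcal C_t^c)\le2Ht\,e^{-2\Lambda_t}\le1/(8t^3)$. On $\mathcal C_t$,
$$0\le\hat r_a-r_a\le Jw_a,\qquad 0\le\bar c_i-\hat c_i\le w_a\quad(i\in a). \tag{2}$$
For independent delays, this uses $r(S)=\int_0^1\prod_{i\in S}F_i$, where $F_i$ is the true distribution function. It also uses the fact that two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors.

Let $\mathcal F_t$ be the event that, for all $i$ and all $u\le\tau$, the next $u$ unused entries of client $i$ sum to within $\xi$ of $u\bar c_i$. Then $\Pr(\mathcal F_t^c)\le2N/(e\tau)^2$.

**Lemma 2.** *On $\mathcal C_t\cap\mathcal F_t$, we have $L_t\le2K\Gamma\omega_t$. If also $\omega_t\le\Delta/(2\Gamma)$, then $L_t=0$.*

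**Proof.** Write $a=a_t$ and $\omega=\omega_t$. Define
$$\Phi=\sum_{a'}\hat x_{a'}(w_{a'}+\sigma_\tau)=\sum_{a'}\hat x_{a'}w_{a'}+\xi.$$
Since $\hat x$ has at most $N+1$ positive entries, the selection rule gives
$$1\le\Phi\le(N+1)\,\omega\hat x_a. \tag{3}$$

Put $\nu_i=B_i(t)/\bar c_i$ if $B_i(t)\ge1$, and $\nu_i=0$ otherwise. We claim that
$$\big|\min\{\ell_i(t),\tau\}-\min\{\nu_i,\tau\}\big|\le2\xi/c_0. \tag{4}$$
If $B_i(t)<1$, this holds because $\ell_i(t)<1/c_0$. Otherwise, on $\mathcal F_t$, every integer $0\le u\le\tau$ with $u\bar c_i+\xi\le B_i(t)$ is at most $\ell_i(t)$. Also, $u=\min\{\ell_i(t),\tau\}$ satisfies $u\bar c_i-\xi\le B_i(t)$. These two facts give (4).

By (2), every plan for $(\nu,\tau)$ is feasible in (P3), so $\hat r\cdot\hat x\ge W(\nu,\tau)$. Combining this with (2), (4) and Lemma 1(a) gives
$$W(\ell(t),\tau)-r\cdot\hat x\le J\sum_{a'}\hat x_{a'}w_{a'}+\frac{2N\xi}{c_0}\le\frac{2N\Phi}{c_0}. \tag{5}$$
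The constraints of (P3) give $U_i(\hat x)\le\tau$ and $U_i(\hat x)-\nu_i\le U_i(\hat x)(\bar c_i-\hat c_i)/c_0$. Hence, by (2) and (4),
$$\sum_i\big(U_i(\hat x)-\ell_i(t)\big)^+\le\frac{K}{c_0}\sum_{a'}\hat x_{a'}w_{a'}+\frac{2N\xi}{c_0}\le\frac{2N\Phi}{c_0}. \tag{6}$$

By (3), the right sides of (5) and (6) are at most $\Gamma\omega\hat x_a/2$, and $\Gamma\omega\hat x_a\ge4$. Lemma 1(a) therefore gives a plan $x$ for $(\ell(t),\tau)$ with
$$x_a\ge(1-\Gamma\omega/2)\hat x_a,\qquad \delta:=W(\ell(t),\tau)-r\cdot x\le\Gamma\omega\hat x_a.$$

If $\Gamma\omega>1$, the first assertion follows from Lemma 1(b). Otherwise $x_a\ge\hat x_a/2\ge2$, and Lemma 1(c) gives $L_t\le2\Gamma\omega$.

If $\Gamma\omega\le\Delta/2\le1/2$, then
$$x_a-1-\frac\delta\Delta\ge\hat x_a\Big(1-\frac{\Gamma\omega}2-\frac{\Gamma\omega}4-\frac{\Gamma\omega}\Delta\Big)\ge0.$$
Lemma 1(d) gives $L_t=0$. □

**Proof of Theorem 2.** The failure probabilities of $\mathcal C_t$ and $\mathcal F_t$ sum to at most $N$ over all rounds. By Lemma 1(b), these failures contribute at most $2KN$ to the expected loss.

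Put $\theta=\Delta/(2\Gamma)$ and $\alpha=3\lambda\sqrt{\Lambda_T}$. Charge each nonempty play to an estimate that attains its width. If that estimate receives its $j$-th sample in this round, then $w_{a_t}\le\alpha/\sqrt j$. Each pair consisting of an estimate and a value of $j$ is charged at most once. Also $\sigma_\tau\le\alpha/\sqrt\tau$. Since $\omega_t\le2\max\{w_{a_t},\sigma_\tau\}$,
$$\sum_t\omega_t\,\mathbb I\{\omega_t>\theta\}\le2(H+1)\sum_{j\le\min\{T,\,4\alpha^2/\theta^2\}}\frac\alpha{\sqrt j}\le4(H+1)\alpha\min\Big\{\sqrt T,\frac{2\alpha}\theta\Big\}.$$
Theorem 1 and Lemma 2 now give
$$R(T)\le2KN+8K\Gamma(H+1)\alpha\min\{\sqrt T,\ 4\alpha\Gamma/\Delta\},$$
which is the stated bound. □

**Proof of Theorem 3.** Constants in this proof may depend on the instance and on $b$, but not on $t$ or $T$.

(i) By compactness, there is $\gamma>0$ such that every nonnegative vector of mass 1 that is sufficiently close to feasible and optimal for the fluid problem uses each client at least $\gamma$.

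On $\mathcal C_s$, the solution $\hat x$ of round $s$ satisfies
$$\bar c_iU_i(\hat x)\le b_iT+\Phi,\qquad r\cdot\hat x\ge W(\nu,\tau)-J\Phi\ge T\,W(b/\bar c,1)-O(s)-J\Phi.$$
Add mass $s-1$ to the empty action and divide by $T$. Since $\Phi\le(N+1)T\omega_s$, there is $\eta\in(0,1/2]$ such that $s\le\eta T$ and $\omega_s\le\eta$ imply $U_i(\hat x)\ge\gamma T$ for all $i$. Some action containing $i$ then has mass at least $\gamma T/(N+1)$. Comparing it with $a_s$ in the selection rule gives
$$\beta_s(n_i(s))\le(N+1)\,\omega_s/\gamma\qquad\text{for all } i. \tag{7}$$

Let $t\le\eta T$ exceed a sufficiently large constant. The charging argument above gives $\sum_{s\le t}w_{a_s}=O(\sqrt{t\Lambda_t})$. Moreover, $\sigma_{T-s+1}\le\sigma_t$ for $s\le t$. Hence some $s\in[t/2,t]$ has $\omega_s=O(\sqrt{\Lambda_t/t})\le\eta$.

With probability $1-O(t^{-2})$, the events $\mathcal C_s$ hold throughout this interval. In that case (7) gives $n_i(t)=\Omega(t)$ for every client. For $t>\eta T$, the same conclusion follows by using round $\lfloor\eta T\rfloor$.

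Thus, once $t$ exceeds a constant, all widths are at most $\theta/2$ with probability $1-O(t^{-2})$. Only a bounded number of rounds have $\sigma_\tau>\theta/2$. Lemmas 1(b) and 2 give $\mathbb E\sum_tL_t=O(1)$.

(ii) An informed policy can run WWR with the true means and all widths zero. Lemma 2 applies to it and gives $\mathbb E\sum_tL_t=O(1)$. Therefore, on either instance, a policy with action counts $X$ has
$$R(T)\ge\mathbb E\big[W(\ell,T)-r\cdot X\big]-O(1). \tag{8}$$
The quantity inside the expectation is nonnegative. Also, $\ell/T$ lies in any fixed neighborhood of $b/\bar c$ except with probability $e^{-\Omega(T)}$.

On the first instance, Lemma 1(d) then bounds this quantity below by $\Delta\max_{a\ni i}X_a$. It follows that
$$R(T)\ge\Delta\,\mathbb E\,U_i(X)/|\mathcal A|-O(1).$$

Changing the delay law of $i$ raises the value of $X$ by at most $U_i(X)$. Hence, for a small fixed $\epsilon>0$, the event $\{U_i(X)\le\epsilon T\}$ entails a loss $\Omega(T)$ in (8) on the second instance, apart from the exceptional event above. By the regret assumption, this event has probability at most $T^{-1+o(1)}$ on the second instance and probability $1-o(1)$ on the first.

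The divergence between the two laws of the history is $\mathbb E\,U_i(X)\,\mathrm{KL}(\mu_i\|\mu'_i)$. By data processing, it is at least $(1-o(1))\ln T$. This proves (ii). □

**Proof of Theorem 4.** Constants here depend only on $(r,C)$. Draw the first $T$ outcomes of each arm in advance. Let $x^*$ maximize $r\cdot x$ over nonnegative integer vectors of total mass $T$ for which the first $x_a$ outcomes of the arms together fit the budgets. The pulls that any policy makes before exceeding a budget, padded with null pulls, form such a vector. So the optimal expected reward is at most $\mathbb E[r\cdot x^*]+1$.

With probability at least $1-1/T$, every block of $u$ consecutive outcomes of every arm has each coordinate sum within $\sqrt{\Lambda u}$ of its mean. We work on this event. Its complement contributes at most 1 to the regret.

Consider a round $t$ that is reached, and write $a=a_t$, $\omega=w_a+\sigma_\tau$ and $\xi=\sqrt{\Lambda\tau}$. Let $n$ be the vector of pull counts so far, and put
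$$y=(x^*-n)^+,\qquad z=\sum_{a'}(n_{a'}-x^*_{a'})^+.$$
Thus $z$ counts the pulls made in excess of $x^*$. Suppose that $z\le\xi\le\tau$.

Let $v$ be the optimum of the LP with the true means, budgets $B(t)$ and mass $\tau$. By Assumption 1, the system
$$x\ge0,\qquad\sum_{a'}x_{a'}=\tau,\qquad Cx\le B(t),\qquad r\cdot x\ge v \tag{9}$$
has exactly one solution $x^\circ$. We show that $\hat x$ and $y$ both nearly satisfy (9).

By optimism, $\hat x$ violates (9) by at most $\sum_{a'}\hat x_{a'}w_{a'}$. The selection rule gives
$$\sum_{a'}\hat x_{a'}w_{a'}+\xi\le(M+1)\,\omega\hat x_a. \tag{10}$$

The vector $y$ has mass $\tau+z$. The outcomes it represents consume at most $B_i(t)+z$ of each resource $i$. Hence $Cy\le B(t)+O(\xi)$ coordinatewise.

To bound its value, let $c_*$ be the smallest positive entry of $C$, or 1 if there is none. For each non-null arm, put
$$x'_{a'}=\big\lfloor(x^\circ_{a'}-\xi/c_*)^+\big\rfloor,$$
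and assign the remaining mass to the null arm. The next $x'_{a'}$ outcomes of arm $a'$ consume at most $C_{ia'}x^\circ_{a'}$ of resource $i$. For $C_{ia'}>0$ this follows from the block bound, and for $C_{ia'}=0$ the consumption is almost surely zero. So $n+x'$ is a candidate in the definition of $x^*$, and
$$r\cdot y\ge r\cdot(x^*-n)\ge r\cdot x'\ge v-O(\xi).$$

The matrix of (9) does not depend on $t$, $T$ or the budgets. Hoffman's bound and (10) therefore give a constant $A_1\ge1$ with
$$|x^\circ_a-\hat x_a|\le A_1\omega\hat x_a,\qquad|y_a-\hat x_a|\le A_1\omega\hat x_a. \tag{11}$$

Set $\theta=1/(2A_1)$, and call a round *exploratory* if $w_{a_t}>\theta/2$. There are at most $Z=M(1+16\Lambda/\theta^2)$ such rounds. Choose $\tau_0=O(\Lambda)$ so that $\tau\ge\tau_0$ implies
$$\sigma_\tau\le\theta/2,\qquad \xi\ge Z,\qquad \frac{c_*\xi}{2(M+1)\theta}\ge Z+1.$$

In a non-exploratory round with $\tau\ge\tau_0$ and $z\le Z$, inequalities (10) and (11) have two consequences. First, $y_a\ge\hat x_a/2>0$, so the pull does not increase $z$. Second, every resource that arm $a$ can consume has
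$$B_i(t)\ge c_*x^\circ_a\ge c_*\hat x_a/2\ge Z+1.$$

By induction, $z\le Z$ as long as $\tau\ge\tau_0$. If the initial budgets are at least $Z$, none is exceeded during this period. Indeed, a non-exploratory pull leaves at least $Z$ units of each resource it uses, and all exploratory pulls together use at most $Z$.

At the first round with $\tau<\tau_0$,
$$r\cdot x^*-r\cdot n\le\sum_{a'}y_{a'}\le\tau_0+Z.$$
Later rewards are nonnegative, and discarding a final pull costs at most 1. The regret is therefore at most $\tau_0+Z+O(1)=O(\ln T)$. □

**Proof of Theorem 5.** Each round without client 1 costs at least $1/2$. Consider the policy that uses client 1 until less than one unit of energy remains, and client 2 afterwards. It has at most $2\big(\sum_{s\le T}e_{1,s}-3T/4+1\big)^+$ rounds without client 1. Hence $\mathrm{OPT}\le\sqrt T/4+1$.

A centered sum of $m$ entries is symmetric, has standard deviation $\sqrt m/4$, and has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, it exceeds $\sqrt m/8$ with probability at least $3/32$. Taking $m=T-\lceil\sqrt T/10\rceil$ shows, for large $T$, that with this probability the first $m$ entries exceed the budget. So $\mathrm{OPT}=\Omega(\sqrt T)$.

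Now put $u=\lceil64Q\rceil$ and $L=256u^2+u$. For small $c$, we have $L\le T/2$. During rounds $t,\dots,t+L-1$, client 1 spends at most $3L/4+\Theta(t+L)$.

If it misses at most $u$ of these rounds and $\Theta(t+L)\le u$, then its next $256u^2$ entries exceed their mean by less than $2u$. This fails with probability at least $3/32$. By Markov's inequality, the expected number of missed rounds in the window is at least $3u/32-\mathbb E\,\Theta(t+L)$.

There are at least $T/2$ windows, and each round lies in at most $L$ of them. The expected total number of missed rounds is thus at least
$$\frac{3uT/64-QT}{L}\ge\frac{uT}{32L}=\Omega(T/Q).$$
For sufficiently small $c$, the resulting delay dominates the upper bound on OPT, and the claim follows. □

**Proof of Theorem 6.** Let $m$ be a large even integer, and put $\epsilon=2^{-m}$ and $L=C_0m4^m$, where $C_0$ is a large absolute integer. We prove a lower bound $\Omega(2^m/m)$ whenever $N\ge3m+3$ and $T\ge4L$. The largest admissible $m$ then gives the theorem.

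*Delays.* The clients are $u_0,o,z$ and $u_j,u'_j,v_j$ for $1\le j\le m$. Any further clients have budget zero. List the following $3m+2$ groups:
$$G_j=\{u_{j-1},u_j,u_j'\},\qquad E_j=\{u_j,v_j,z\},\qquad E'_j=\{u'_j,v_j,z\},$$
$$A_1=\{u_0,o,z\},\qquad A_0=\{u_0,o,u_m\}.$$
Define $\pi_0(s)=s$ and $\pi_j(s)=(1-\pi_{j-1}(s))/2$. These numbers lie in $[0,1]$ for $s\in[0,1]$, and
$$\pi_m(s)=\pi_m(1/2)+\epsilon(s-1/2).$$
Give $A_0$ weight $1+\pi_m(1/2)$, the other listed groups weight 1, and unlisted groups weight 0.

In each round, choose a listed group uniformly at random. With probability half its weight, give its members delay 0. All remaining delays are 1. Then $r(S)$ is the weight of $S$ divided by $2(3m+2)$. We measure rewards in weights until the last step.

*Energy.* All clients except $u_0$ have unit cost. Clients $u_j,u_j',v_j$ have budget $q_j=2^{j-m}L$, client $o$ has budget $L$, and client $z$ has budget $T$.

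Client $u_0$ has budget $3L/4$ and cost in $\{1/2,1\}$, independent of the delays. Its cost is 1 with probability $1/2-3\epsilon$ in instance 0, and with probability $1/2+3\epsilon/2$ in instance 1.

For large $C_0$, Hoeffding's inequality gives the following statements with probability at least $1-1/L$. In instance 0, the first $(1+\epsilon)L$ entries of $u_0$ sum to at most $3L/4-1$. In instance 1, its lifetime is below $L$.

*Prices.* In instance $s\in\{0,1\}$, set
$$y(u_0)=s,\quad y(u_j)=y(u'_j)=\pi_j(s),\quad y(v_j)=1-\pi_j(s),\quad y(o)=(1-s)(1+\epsilon/2).$$
All other prices are zero. The *slack* of a group is its total price minus its weight. The group $A_{1-s}$ has slack $\epsilon/2$, the other listed groups have slack 0, and unlisted groups have nonnegative slack. The total weight played by any policy equals
$$y\cdot\ell-(\text{total slack of its plays})-(\text{total price of unused lifetimes}). \tag{12}$$

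*Informed policies.* For $h\in\{0,L\}$ and $1\le j\le m+1$, put $g_j=2^{j-m-1}h$ if $j$ is odd, and $g_j=2^{j-m-1}(L-h)$ if $j$ is even. Then
$$g_{m+1}=h,\qquad g_1=\epsilon h,\qquad 2g_j+g_{j+1}=q_j.$$
Play $A_0$ exactly $h$ times. For each $j\le m$, play $G_j$ and $E_j$ each $g_j$ times, and play $E'_j$ exactly $q_j-g_j$ times. This exhausts all $u_j,u'_j,v_j$ with $j\ge1$.

In instance 0, take $h=L$, which also exhausts $o$. In instance 1, take $h=0$, and then play $A_1$ until $u_0$ or $o$ has less than one unit left. In both cases, stop before any play that involves a client with less than one unit left.

Each policy uses at most $4L$ rounds and plays only groups of slack zero. By the two high-probability statements above, its expected weight is $\mathbb E[y\cdot\ell]-O(1)$. Hence the regret of any policy is at least the expectation of the two subtracted terms in (12), minus $O(1)$.

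*Indistinguishability.* Put $n=\epsilon^{-2}/1024$. Let $F$ be the event that at least $n/4$ of the first $n$ participations of $u_0$ are in $A_1$. If there are fewer than $n$ participations, use all of them.

The event $F$ depends on the instance only through the first $n$ entries of $u_0$. The divergence per entry is at most $85\epsilon^2$. Pinsker's inequality gives $\Pr_0(F)+\Pr_1(F^c)\ge3/4$.

In instance 0, the event $F$ incurs slack at least $\epsilon n/8$. In instance 1, suppose that $F$ fails. If $u_0$ participates fewer than $n$ times, its unused lifetime exceeds $n$, and its price is 1. Otherwise, $G_1$ accounts for at most $q_1\le n/4$ of its first $n$ participations, since $m$ is large. At least $n/2$ of them are therefore in $A_0$ or in unlisted groups, and each has slack at least $\epsilon/2$.

On one of the two instances, the regret is thus $\Omega(\epsilon n)=\Omega(2^m)$ in weights. Dividing by $2(3m+2)$ completes the proof. □
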